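# How Much Egalitarian Fairness Can a Stable Federation Afford? Exact Frontiers for Tasks with Metric Errors Under Altruistic Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation that protects its worst-off client may lose the clients who supply its best data. Gao et al. analyzed this tension for altruistic clients using a closed-form error formula for mean estimation. We study it for every learning task in which errors obey a triangle inequality and a coalition may ignore some members' data. An outcome is β-fair if its worst error is within a factor β of the optimum. It is α-stable if no coalition can improve each member's utility by more than a factor α while outsiders keep their models. For all five client behaviors of Gao et al., we determine exactly which pairs (α, β) can be guaranteed when one outcome must be stable for every friend network. For selfish clients the condition is α ≥ 1+√2 and β ≥ 1+(1+1/α)². Concern for the worst-off friend raises the stability threshold to at most 3, whereas concern for the average friend can raise it without bound. For a known network with heterogeneous behaviors, we identify one parameter, the sacrifice index σ, such that the best stability factor compatible with 3-fairness lies between σ/3 and 1+2σ.

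## 1 Introduction

In federated learning (FL), clients train shared models while keeping their data private. Egalitarian methods choose these models for the benefit of the client with the largest error [2]. Participation is voluntary, however, and a group that can train a better model for itself may leave. Immunity to such departures is called core stability [3].

Gao et al. [1] asked how much egalitarian fairness a stable federation can have. They showed that the answer depends on whether clients care about their friends and on who those friends are. Their bounds concern the grand coalition in mean estimation with small datasets. They leave open more complex tasks, including those in which overfitting rules out an exact error formula.

We therefore ask: *Without an error formula, what is the exact trade-off between fairness and stability? Which forms of altruism make it worse? Which property of the friend network is responsible?*

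**Our contributions.** We assume that errors satisfy a triangle inequality and that a coalition can train whatever its subsets can. Dataset sizes, model classes and training algorithms are otherwise arbitrary. Fairness is measured by the worst error, stability is multiplicative, and outsiders do not gain from a deviation.

In Section 5.2, we give the complete worst-case frontier between fairness and stability for each of the five behaviors in [1], for a server that does not know the network. The upper and lower bounds coincide at every point. The upper bounds come from inserting the coalitions of a minimax optimum into a greedy process at a suitable moment. The lower bounds come from tasks in which every outcome contains the worst local configuration that this process can produce.

In Section 5.3, we treat each network separately. Up to constant factors, the instability of fair outcomes equals the extent to which some group would unanimously sacrifice one of its members. We also show that, for selfish clients, the egalitarian objective is essentially the only symmetric norm of the errors that stable outcomes can always approximate.

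## 2 Related work

**Stability in FL.** Donahue and Kleinberg [3, 4] introduced the model-sharing games on which [1] builds. Chaudhury et al. [5] allow general concave utilities, but they credit a deviating coalition with a proportional share of utility, irrespective of what its data can train. Hasan [6] studies clustered FL with transferable surplus. We use no transfers.

**Altruism and equality in game theory.** Altruism toward friends in other coalitions was studied by Kerkmann et al. [7], and friendship in matching by Anshelevich et al. [8]. Bogomolnaia et al. [9] obtain stable structures greedily when costs are equalized within each coalition. Qin [10] studies a fairness–stability trade-off in many-to-one matching.

**Proportional clustering.** The closest technique is the Greedy Capture algorithm of Chen et al. [11], which gives a (1+√2)-approximate core in metric clustering. Our basic sweep adapts that algorithm, and the upper bound 1+√2 for selfish clients is essentially their calculation. The sweep's fairness factor of 3 follows the threshold argument of Hochbaum and Shmoys [12]. Later work relates proportionality to individual fairness [13] and treats other losses, partly motivated by FL [14, 15]. In these models every sufficiently large group can choose any center, whereas an FL model needs particular contributors. The rest of the frontier, the matching lower bounds and the results on altruism are new to our knowledge. In clustering itself a lower bound of 2.1508 is known [16], and our results do not close that gap.

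## 3 Preliminaries

**Model and assumptions.** A *task* has clients $[N]$, a nonempty menu $\mathcal M(S)$ of models for each nonempty coalition $S$, and errors $err_i(h)\in[0,\infty)$. We make three assumptions.

- If $S\subseteq T$, then $\mathcal M(S)\subseteq\mathcal M(T)$.
- The minimum of $\max_{i\in S}err_i(h)$ over $h\in\mathcal M(S)$ is attained.
- For all clients $i,j$ and models $g,h$,

$$err_i(g)\le err_i(h)+err_j(h)+err_j(g).\tag{1}$$

Inequality (1) holds whenever an error is a distance from a model to the client's target. It is preserved by taking means or root mean squares over random data and targets. It therefore covers:

- root mean squared error in the mean estimation task of [1, 3], with arbitrary dataset sizes and aggregation weights;
- root excess risk in least-squares regression with a common input distribution;
- 0–1 error with a common input distribution and client-specific deterministic labels;
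- distribution estimation in total variation, Hellinger or Wasserstein distance.

An *outcome* is a partition of the clients together with a model $h_C\in\mathcal M(C)$ for each part $C$. Its error vector is given by $e_i=err_i(h_C)$ for $i\in C$.

**Fairness definition.** Let $\mathrm{OPT}$ be the least value of $\max_i e_i$ over all outcomes.

**Definition 1** (Egalitarian fairness) *An outcome is β-fair if $\max_i e_i\le\beta\cdot\mathrm{OPT}$.*

This is the minimax form of egalitarian fairness [2]. Gao et al. measure the ratio between clients' errors instead. That ratio cannot be bounded in our setting, because a selfish client with a perfect local model accepts only zero error.

## 4 Game model

Client $i$ has a utility $u_i(e)$. As in [1], lower values are better.

**Definition 2** (Approximate core stability) *A proposal is a pair $(S,h)$ with $h\in\mathcal M(S)$. It changes $e$ to $e'$, where $e'_i=err_i(h)$ for $i\in S$ and $e'_i=e_i$ otherwise. For $\alpha\ge1$, it α-blocks if $\alpha u_i(e')<u_i(e)$ for all $i\in S$. An outcome is α-stable if no proposal α-blocks it.*

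Here outsiders keep their models, while in [1] they retrain. Our positive results remain valid under any convention in which no outsider's error decreases. In our negative results, the deviators do not affect any outsider they care about.

### 4.1 Client behavior

A friend network is an undirected graph on $[N]$, and $F_i$ is the set of neighbors of $i$. The five behaviors of [1] are as follows, where $w$ is the degree of selfishness.

- **Purely selfish:** $u_i=e_i$.
- **Purely welfare altruistic:** $u_i=\max_{f\in F_i}e_f$.
- **Purely equal altruistic:** $u_i=\frac1{|F_i|}\sum_{f\in F_i}e_f$.
- **Friendly welfare altruistic:** $u_i=we_i+(1-w)\max_{f\in F_i\cup\{i\}}e_f$.
- **Friendly equal altruistic:** $u_i=we_i+\frac{1-w}{|F_i|+1}\sum_{f\in F_i\cup\{i\}}e_f$.

A client without friends is selfish.

### 4.2 Unknown friend networks

A server usually cannot observe friendships, which motivates the following guarantee.

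**Definition 3** (Achievability) *A pair of real numbers $\alpha,\beta\ge1$ is achievable for a behavior if every task has a β-fair outcome that is α-stable for all friend networks simultaneously.*

## 5 The fairness–stability frontier

### 5.1 What must be given up?

Exact fairness is incompatible with every stability factor. Place two selfish clients at 0 and 2 on a line, their local models at 0 and 5, and their joint model at 1. Then $\mathrm{OPT}=1$. The first client insists on zero error, so the second has error at least 2.

Exact stability can fail as well. Take six clients and four models with the errors in Table 1, and give every local model error at least 3. Model $h_k$ needs the data of $a_{k-1}$, $a_k$ and $b_{k\bmod 2}$, so at most one of the four can be used. If $h_{k-1}$ is used, or none is, the contributors of $h_k$ can all improve by a factor of at least $1+\sqrt2$.

Table 1: A task with no α-stable outcome for $\alpha<1+\sqrt2$. Here $\tau=\sqrt2-1$ and $k\in\mathbb Z_4$.

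| | $h_k$ | $h_{k+1}$ | $h_{k+2}$ | $h_{k+3}$ |
|---|---|---|---|---|
| $a_k$ | $1$ | $\tau$ | $1+2\tau$ | $2+\tau$ |
| $b_{k\bmod2}$ | $1$ | $2+\tau$ | $1$ | $2+\tau$ |

### 5.2 Optimal frontiers

**Theorem 1** (Purely selfish behavior) *The pair $(\alpha,\beta)$ is achievable if and only if*

$$\alpha\ge1+\sqrt2\quad\text{and}\quad\beta\ge1+\left(1+\frac1\alpha\right)^2.$$

Theorem 1 is the case $w=1$ of the next result.

**Theorem 2** (Welfare altruistic behaviors, Appendices A.2 and A.5) *For friendly welfare altruism with $w\in[0,1]$, the pair $(\alpha,\beta)$ is achievable if and only if*

$$\alpha\ge\alpha_W:=2-w+\sqrt{1+w^2}\quad\text{and}\quad\beta\ge2+x_W(\alpha),$$

*where*

$$x_W(\alpha)=\frac1\alpha\max\left\{2+\frac1{\alpha-2+2w},\ 3-2w+\frac{2w}\alpha\right\}.$$

*For purely welfare altruism the condition is that of $w=0$, namely $\alpha\ge3$ and $\beta\ge2+3/\alpha$.*

Thus caring about the worst-off friend has a bounded cost, however strong the altruism is. Caring about the average friend does not.

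**Theorem 3** (Equal altruistic behaviors, Appendices A.3 and A.5) *For friendly equal altruism with $w\in(0,1]$, the pair $(\alpha,\beta)$ is achievable if and only if*

$$\alpha\ge\alpha_E:=\frac{1+\sqrt{1+w^2}}{w}\quad\text{and}\quad\beta\ge2+x_E(\alpha),$$

*where*

$$x_E(\alpha)=\max\left\{\frac K{K+\Delta},\ \frac{2-w+1/\alpha}{w\alpha}\right\},$$

$$K=\max\{2w(\alpha+1)-1,\ 2\alpha(1-w)\},\qquad\Delta=w(\alpha^2-1)-2\alpha.$$

*For purely equal altruism no pair is achievable.*

Each nonempty frontier starts at $\beta=3$ and tends to $\beta=2$ as $\alpha$ grows. One outcome, which depends on neither the behavior nor the network, attains the starting points of all these frontiers.

### 5.3 Heterogeneous behaviors and known networks

Call a utility profile $u$ *regular* if each $u_i:\mathbb R_{\ge0}^N\to\mathbb R_{\ge0}$ is nonzero, nondecreasing, positively homogeneous and subadditive. This includes mixtures of the five behaviors, directed or weighted networks, and weighted power means with exponent at least 1. Write $\mathbf 1_S$ for the indicator vector of $S$.

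**Definition 4** (Sacrifice index) *The sacrifice index of a regular profile is*

$$\sigma(u)=\max_{S}\ \max_{i\in S}\ \min_{k\in S}\frac{u_k(\mathbf 1_S)}{u_k(\mathbf 1_{\{i\}})}\in[1,\infty],$$

*where $S$ ranges over coalitions with $u_k(\mathbf 1_S)>0$ for all $k\in S$.*

Suppose each member of a group has error 1 and outsiders have error 0. The index is the largest error that the group would unanimously place on one member in exchange for zero error for the others.

**Theorem 4** (Every network, Appendix A.6)

*(a) Every task has a 3-fair outcome that is $(1+2\sigma(u))$-stable for all regular profiles $u$ of finite index simultaneously.*

*(b) Let $u$ be regular, and let $\alpha,\beta\ge1$ satisfy $\alpha\beta<\sigma(u)$. Then some task on the same clients, with Euclidean errors, has no outcome that is both β-fair and α-stable for $u$.*

At $\beta=3$, knowing the network can therefore improve the worst-case stability guarantee by only a constant factor.

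**Example 1** *For selfish clients and for both welfare behaviors, $\sigma=1$ on every network. For friendly equal altruism, $\sigma\le1/w$, and the complete network has $\sigma=1/(w+(1-w)/N)$. For purely equal altruism on a network with at least one edge, σ is at most the maximum degree, with equality on complete and on triangle-free networks.*

The constant fairness factors are specific to the egalitarian objective.

**Proposition 1** (Other objectives, Appendix A.7) *Let clients be selfish, let Φ be a monotone symmetric norm on $\mathbb R^N$, and put $\gamma=\Phi(\mathbf 1_{[N]})/\Phi(\mathbf 1_{\{1\}})$. Every task has a $(1+\sqrt2)$-stable outcome with $\Phi(e)$ at most $3\gamma$ times optimal. In some task, every α-stable outcome, for any α, has $\Phi(e)$ at least $\gamma-1$ times optimal.*

For the $\ell_p$ norm, $\gamma=N^{1/p}$. Stability can thus cost a factor of order $N$ in average error, while it costs at most 3 in worst error. In general, γ is bounded exactly when Φ is within a bounded factor of a multiple of the maximum.

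## 6 Evaluation

Table 2 evaluates the formulas of Section 5.2.

Table 2: Stability thresholds and optimal fairness factors. A dash means that no β is achievable.

| Behavior | Least α | β at α=3 | β at α=5 | β at α=10 |
|---|---|---|---|---|
| Purely selfish | 2.414 | 2.778 | 2.440 | 2.210 |
| Friendly welfare, $w=1/2$ | 2.618 | 2.833 | 2.450 | 2.211 |
| Purely welfare | 3 | 3 | 2.600 | 2.300 |
| Friendly equal, $w=1/2$ | 4.236 | – | 2.714 | 2.320 |
| Purely equal | none | – | – | – |

## 7 Discussion and Limitations

**Restricted task classes.** The frontiers are worst-case statements, and altruism can still help in a particular task, as in [1]. The hard tasks for Theorems 1–3 use finite menus and shortest-path distances. Euclidean errors, or menus closed under averaging or randomization, may permit better constants. For mean estimation and regression our factors apply to root errors.

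**Different input distributions.** Covariate shift can violate (1). Suppose instead that $err_i(g)\le err_i(h)+\kappa(err_j(h)+err_j(g))$ for some $\kappa\ge1$, as holds in regression with density ratios at most $\kappa^2$. The proof of Theorem 4(a) then gives fairness $1+2\kappa$ and stability $1+2\kappa\sigma(u)$.

**Information and computation.** The results assume known errors and concern existence. The construction searches over coalitions, and for $\beta<3$ it also uses a minimax-optimal outcome.

## 8 Conclusion

For tasks with metric errors and an unknown friend network, we have determined the exact trade-off between minimax fairness and approximate core stability under the five behaviors of [1]. Both can be approximated within small constants when clients care about themselves or their worst-off friends. On a given network, such guarantees fail only to the extent that some group is willing to sacrifice one of its members.

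## References

[1] J. Gao, Z. Wang, X. Zhao, X. Yao, and X. Wei. Does egalitarian fairness lead to instability? The fairness bounds in stable federated learning under altruistic behaviors. *NeurIPS*, 2024.

[2] M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.

[3] K. Donahue and J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.

[4] K. Donahue and J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021.

[5] B. R. Chaudhury, L. Li, M. Kang, B. Li, and R. Mehta. Fairness in federated learning via core-stability. *NeurIPS*, 2022.

[6] C. Hasan. Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach. arXiv:2607.26788, 2026.

[7] A. M. Kerkmann, S. Cramer, and J. Rothe. Altruism in coalition formation games. arXiv:2301.05674, 2023.

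[8] E. Anshelevich, O. Bhardwaj, and M. Hoefer. Friendship, altruism, and reward sharing in stable matching and contribution games. arXiv:1204.5780, 2012.

[9] A. Bogomolnaia, M. Le Breton, A. Savvateev, and S. Weber. The egalitarian sharing rule in provision of public projects. arXiv:cs/0503035, 2005.

[10] G. Qin. Fairness–stability trade-offs in many-to-one matching. arXiv:2608.17295, 2026.

[11] X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. *ICML*, 2019.

[12] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3), 1986.

[13] L. Kellerhals and J. Peters. Proportional fairness in clustering: A social choice perspective. arXiv:2310.18162, 2023.

[14] I. Caragiannis, E. Micha, and N. Shah. Proportional fairness in non-centroid clustering. *NeurIPS*, 2024.

[15] B. Cookson, N. Shah, and Z. Yu. Unifying proportional fairness in centroid and non-centroid clustering. arXiv:2601.00447, 2026.

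[16] B. Cookson, E. Deltl, and Y. Oh. Improved lower bounds for proportionally fair clustering. arXiv:2606.07285, 2026.

## A Appendix

### A.1 Construction of the outcome

If $\mathrm{OPT}=0$, an optimal outcome has zero errors and cannot be blocked. Otherwise, rescale so that $\mathrm{OPT}=1$. Fix an optimal outcome with partition $\Pi^*$ and models $h_C$, and fix parameters $0<x\le z\le1$.

The *radius* of a proposal $(S,h)$ is $\max_{i\in S}err_i(h)$. We accept proposals one at a time and call their members *founders*. A proposal is *open at level $\ell$* if its radius is at most $\ell$, it contains no founder, and each of its members has error greater than $\ell$ on every accepted model.

To *sweep* a closed interval, repeatedly find the least level in it at which some proposal is open, and accept such a proposal at that level. The least level exists because minimax models exist. Levels never decrease during a sweep.

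Call $C\in\Pi^*$ *served* if one of its members has error at most $x$ on an accepted model. The construction has four stages.

1. Sweep $[0,x]$.
2. While possible, accept a proposal $(S,h)$ of radius at most $z$ in which every member $i$
   - is not a founder,
   - has error greater than $x$ on all Stage 1 models, and
   - either has $err_i(h)\le x$ or belongs to a served coalition.
3. Accept $(C,h_C)$ for each $C\in\Pi^*$ that is unserved after Stage 2.
4. Sweep $[z,\infty)$.

Proposals of Stages 2 and 3 are assigned level $z$. At the end, founders stay with their own proposals. Every other client joins an accepted proposal on which its error is least. Let $p$ be the resulting error vector.

Call the founders of Stages 2 and 3 *pinned*. A pinned client has final error at most 1, and has error greater than $x$ on all Stage 1 models. If $g$ is accepted at level $\ell$, then

$$p_f\le\max\{\ell,\ err_f(g)\}\quad\text{for every unpinned }f.\tag{2}$$

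This is clear if $f$ is not a founder. If $f$ became a founder no later than $g$ was accepted, then $p_f\le\ell$. If it did so later, its proposal was open, so $p_f<err_f(g)$.

**Lemma 1** (Fairness) *The construction yields a $(2+x)$-fair outcome.*

**Proof** Every founder of Stages 1 and 2 lies in a coalition that is served after Stage 2. Hence the accepted proposals are disjoint. At least one is accepted, and monotonicity of the menus makes the outcome feasible.

Pinned clients have error at most 1. If $i\in C\in\Pi^*$ is unpinned, then some $j\in C$ has error at most $x$ on a model $g$ of level at most $z$. Applying (1) with $h=h_C$ gives $err_i(g)\le2+x$, and (2) finishes the proof. ∎

Define the nondecreasing function

$$\varphi(d)=\begin{cases}1&\text{if }x<d<1,\\ d&\text{otherwise.}\end{cases}$$

**Lemma 2** (Local structure) *Let $(S,h)$ be a proposal of radius $r$, and write $q_f=err_f(h)$. There are $j\in S$ and a number $b$ with*

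$$p_j\le b,\qquad p_f\le\varphi(q_f+q_j+b)\ \text{ for all }f\in S,$$

*such that one of the following holds:*

- *(A) $b=r$;*
- *(B) $b=z$ and $x<r\le z$;*
- *(C) $b=1$, client $j$ is pinned, and either $r>z$ or $q_j>x$.*

**Proof** We first find $j$, $b$ and an accepted model $g$ of level at most $b$ such that $err_j(g)\le b$ and $p_j\le b$.

Suppose $r\le x$. Once Stage 1 has accepted all its proposals of level at most $r$, the proposal $(S,h)$ is not open at level $r$. So some $j\in S$ has error at most $r$ on one of those models. This client is unpinned, and (2) gives (A).

Suppose $x<r\le z$. At the end of Stage 2, some $j\in S$ violates a condition of that stage. If $j$ has error at most $x$ on a Stage 1 model, then (2) gives (A). If $j$ is a Stage 2 founder, its own model gives (B). Otherwise $q_j>x$ and $j$ becomes a Stage 3 founder, whose model gives (C).

Suppose $r>z$. If $S$ contains a Stage 3 founder, we have (C). Otherwise consider the moment when all proposals of level at most $r$ that will ever be accepted have been accepted. Then $(S,h)$ is not open at level $r$. Either $S$ contains a founder, whose own model gives (A), or an unpinned member has error at most $r$ on an accepted model, and (2) gives (A).

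Now let $f\in S$ and $d=q_f+q_j+b$. By (1), $err_f(g)\le d$. If $f$ is unpinned, (2) gives $p_f\le d$. If $f$ is pinned, it suffices to show $\varphi(d)\ge1$. When $g$ comes from Stage 1, we have $d>x$. In all other cases $b>x$ or $b=1$. ∎

When $x=z=1$, Stage 1 serves every optimal coalition, and Stages 2 and 3 accept nothing. The construction is then a *single sweep* of $[0,\infty)$. Case (A) always holds and φ is the identity, so

$$p_f\le q_f+2r\quad\text{for all }f\in S.\tag{3}$$

In A.2 and A.3, we suppose that $(S,h)$ α-blocks under some network and derive a contradiction. We use the notation of Lemma 2 and write $y=q_j$.

### A.2 Proof of Theorem 2: achievability

Let $\alpha\ge\alpha_W$ and $t=1/(\alpha-2+2w)$. Then $1/\alpha\le t\le1$ and $2+t\le\alpha$. Take $x=z=x_W(\alpha)$.

To check $x\le1$, it remains to show $3-2w+2w/\alpha\le\alpha$. By monotonicity it suffices to take $\alpha=\alpha_W=2+\tau$, where $\tau=\sqrt{1+w^2}-w$. Since $2w=(1-\tau^2)/\tau$, the right side exceeds the left by $(1-\tau)/(\tau(2+\tau))\ge0$.

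**Consequences of blocking.** Under friendly welfare altruism, each $k\in S$ has some $f\in S$ with

$$wp_k+(1-w)p_f>\alpha\big(wq_k+(1-w)\max\{q_k,q_f\}\big).$$

To see this, take $f$ maximizing $p_f$ over $F_k\cup\{k\}$. If $f\notin S$, the altruistic term does not decrease, so $p_k>\alpha q_k$ and we may use $f=k$ instead. Applying the inequality to a member with $q_k=r$, and then to $j$, gives

$$\varphi(r+y+b)>\alpha r,\tag{4}$$

$$wb+(1-w)\varphi(v+y+b)>\alpha\big(wy+(1-w)v\big)\quad\text{for some }v\in[y,r].\tag{5}$$

Under purely welfare altruism, take $i\in S$ with $q_i=r$. If $i$ has no friends, then $p_i>\alpha r$. Otherwise $i$ has a friend $k\in S$, because its utility decreases. The new utility of $k$ is at least $r$. The previously worst-off friend $f$ of $k$ must therefore lie in $S$ and have $p_f>\alpha r$. So (4) holds, and (5) holds with $w=0$ and $v=r$.

If $\varphi(v+y+b)=v+y+b$, then (5) and $v\ge y$ give

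$$y<tb.\tag{6}$$

**Cases (B) and (C).** Case (B) is impossible because $x=z$. In case (C) we have $r>x$, and all arguments of φ are at least 1. By (4) and (6),

$$r<\frac{1+t}{\alpha-1}\le\frac{2+t}\alpha\le x,$$

a contradiction.

**Case (A).** Put $d=v+y+r$. If $\varphi(d)=d$, then (4) and (6) give $\varphi((2+t)r)>\alpha r\ge(2+t)r$. Hence $(2+t)r>x$ and $\alpha r<1$, contradicting $x\ge(2+t)/\alpha$.

Otherwise $d>x$, and (5) reads

$$\alpha\big(wy+(1-w)v\big)<wr+1-w.\tag{7}$$

By (4), either $\alpha r<1$ or $y>(\alpha-2)r$.

Suppose $\alpha r<1$, so the right side of (7) is at most $w/\alpha+1-w$.

- If $w\le1/2$, the left side is at least $\alpha(y+v)/2$. Hence $\alpha d<3-2w+2w/\alpha$.
- If $w\ge1/2$, add $(2w-1)\alpha v\le2w-1$ to (7). This gives $\alpha(y+v)<1+1/\alpha$, so $\alpha d<2+t$.

Both conclusions contradict $d>x$.

Suppose instead that $y=(\alpha-2)r+\delta$ and $v=y+\varepsilon$ with $\delta,\varepsilon\ge0$. Then $d=(2\alpha-3)r+2\delta+\varepsilon$, and (7) becomes

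$$\big(\alpha(\alpha-2)-w\big)r+\alpha\delta+(1-w)\alpha\varepsilon<1-w.\tag{8}$$

Since $(2+t)/t=2\alpha-3+4w\ge(1-w)(2\alpha-3)$, we have

$$\alpha(\alpha-2)-w=(1-w)(2\alpha-3)+\frac{\alpha-2-t}{t}\ \ge\ (1-w)(2\alpha-3)\frac{\alpha}{2+t}.$$

Together with $\alpha x\ge2+t$, this shows that the left side of (8) is at least $(1-w)d/x\ge1-w$, a contradiction.

The outcome is therefore α-stable, and Lemma 1 gives its fairness. ∎

### A.3 Proof of Theorem 3: achievability

Let $\alpha\ge\alpha_E$, and put

$$D=w(\alpha+1)-1,\quad K_1=2D+1,\quad K_2=2\alpha(1-w),$$

$$x_0=\frac{2-w+1/\alpha}{w\alpha},\qquad\rho=\frac{\alpha+1}{\alpha+1+\Delta}.$$

Then $\Delta\ge0$, $w\alpha\ge2$, $1\le D\le\alpha$ and $K=\max\{K_1,K_2\}$. Expansion gives

$$\alpha+1+\Delta=(\alpha-1)D,\quad K_1+\Delta=\alpha D-(1-w)(\alpha+1),\quad K_2+\Delta=w(\alpha^2-2\alpha-1).\tag{9}$$

Take $x=x_E(\alpha)$ and $z=\max\{x,\rho\}$. Both are at most 1, since $w\alpha\ge2+w/\alpha\ge2-w+1/\alpha$. We need four estimates.

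- **(F1) $\alpha x\ge2+1/\alpha$.** By (9), $K_1/(K_1+\Delta)\ge(2+1/D)/\alpha$.
- **(F2) $x\ge1/D$.** We have $(2-w)D-w\alpha=(1-w)(w\alpha-2+w)\ge0$, so $x_0\ge1/D$.
- **(F3) $x\ge\rho^2$.** We have $2K\ge K_1+K_2=2\alpha+2w-1\ge\alpha+1$. Hence $\rho^{-2}\ge1+2\Delta/(\alpha+1)\ge1+\Delta/K$.
- **(F4) If $\rho>x$, then $x\ge1/(w(\alpha-1))$.** The hypothesis forces $K_1<\alpha+1$, so $1-w>\alpha/(2\alpha+2)$. By (9), $\alpha(\alpha-1)\ge\alpha+1$. Hence $(1-w)(\alpha-1)>1/2\ge1/\alpha$, which rearranges to $x_0\ge1/(w(\alpha-1))$.

**Consequences of blocking.** Let $s=y+b$ and $G=\max_{f\in S}(p_f-\alpha q_f)$. For an outsider, the corresponding difference is $(1-\alpha)p_f\le0$. Blocking therefore implies $G>0$ and $w(p_k-\alpha q_k)+(1-w)G>0$ for all $k\in S$. In particular,

$$w(b-\alpha y)+(1-w)G>0,\tag{10}$$

$$w\big(\varphi(r+s)-\alpha r\big)+(1-w)G>0.\tag{11}$$

If $G\le s$, then (10) gives $y<b/D$. If also $\varphi(r+s)=r+s$, then (11) gives $w(\alpha-1)r<s<b(D+1)/D$, that is, $r<\rho b$. Both hypotheses hold when $s\ge1$.

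**Case (C).** Here $s\ge1$, so $y<1/D\le x$ by (F2), and $r<\rho\le z$. This contradicts (C).

**Case (B).** Here $b=\rho\ge r>x$. If $s\ge1$, then $r<\rho^2$, contradicting (F3). If $s<1$, then $G\le1$ and $\varphi(r+s)\le1+r$. Now (11) gives $r<1/(w(\alpha-1))$, contradicting (F4).

**Case (A) with $G\le s$.** We have $y<r/D$. Since $r<\rho r$ is impossible, it follows that $r+s>x$ and $\varphi(r+s)=1$. Substituting $G<r(D+1)/D$ into (11) and using (9) gives $r<D/(K_1+\Delta)$. Thus $r+s<K_1/(K_1+\Delta)\le x$, a contradiction.

**Case (A) with $G>s$.** Let $v=q_f$ for a member $f$ attaining $G$. Then $\varphi(v+s)>v+s$, so $v+y+r>x$ and $G\le1-V$, where $V=\alpha v\in[0,1)$. By (10),

$$w(\alpha y-r)<(1-w)(1-V).\tag{12}$$

If $\varphi(r+s)=1$, then (11) gives $w\alpha r<1-(1-w)V$. Combining this with (12),

$$\alpha(v+y+r)<V+\Big(1+\frac1\alpha\Big)\frac{1-(1-w)V}{w}+\frac{(1-w)(1-V)}{w}.$$

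The right side is affine in $V$. It equals $\alpha x_0$ at $V=0$ and $2+1/\alpha$ at $V=1$. By (F1) it is at most $\alpha x$, a contradiction.

Otherwise $\varphi(r+s)=2r+y$, and (11) gives $w((\alpha-2)r-y)<(1-w)(1-V)$. Multiply this by $\alpha+1$, multiply (12) by $\alpha-1$, and add. By (9),

$$(K_2+\Delta)(r+y)<K_2(1-V).$$

Hence $K_2>0$ and $v+y+r<V/\alpha+x(1-V)\le x$, again a contradiction.

The outcome is therefore α-stable, and Lemma 1 gives its fairness. ∎

### A.4 Two families of hard tasks

In both families, clients and models are vertices of a weighted graph. Errors are shortest-path distances, so (1) holds. Each model has a set of *contributors* and belongs to $\mathcal M(S)$ exactly when $S$ contains them. Thus a model is used only if all its contributors use it. Unless stated otherwise, each client has a local model, needing only that client, attached to it by an edge of length 3.

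As before, $p$ denotes the errors of an outcome and $q$ those of a proposal.

**Lemma 3** *Let $0<y\le r\le1$, $0\le v\le r$ and $n\ge1$. There is a task with $\mathrm{OPT}\le1$ in which every outcome admits a proposal consisting of one near client ($q=y$), two far clients ($q=r$) and $n$ wards ($q=v$), such that:*

*(i) the near client has $p\ge r$;*

*(ii) every other member $f$ has $p_f\ge\min\{1,d_f\}$, where $d_f=q_f+y+r$;*

*(iii) if all errors in the outcome are below $2+X$ for some $X\le1$, then each such $f$ with $d_f\ge X$ has $p_f\ge1$.*

**Proof** Take four *hub* models $h_k$, $k\in\mathbb Z_4$, and the following clients.

- Client $a_k$ is joined to $h_k$ with length $r$ and to $h_{k+1}$ with length $y$.
- Client $b_0$ is joined to $h_0,h_2$, and client $b_1$ to $h_1,h_3$, all with length $r$.
- Each hub has $n$ wards, joined to it with length $v$.

The contributors of a hub are its neighbors. To each of these clients $f$, attach a path $f-g_f-f'$ with unit edges. Here $f'$ is a new client and $g_f$ is a model with contributors $f,f'$. The models $g_f$ show that $\mathrm{OPT}\le1$.

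Any two hubs share a contributor, so at most one is used. Choose $k$ such that no hub other than $h_{k-1}$ is used, and propose $h_k$ with its contributors. The near client is $a_{k-1}$.

Consecutive hubs are at distance $r+y$, and opposite hubs are at distance $2r$. The distance to $h_{k-1}$ is therefore $r$ for $a_{k-1}$, is $2r+y$ for $a_k$ and $b_{k\bmod2}$, and is $v+y+r$ for the wards of $h_k$. Every non-hub model is at distance at least 1 from these clients. This proves (i) and (ii).

For (iii), suppose $d_f\ge X$ and $p_f<1$. Then $g_f$ is unused. Every used model is at distance at least $2+\min\{1,d_f\}\ge2+X$ from $f'$, a contradiction. ∎

One piece of the frontier in Theorem 3 needs far clients with errors above 1. It requires a second family.

**Lemma 4** *Let $0<y\le r$, $X=r+y\le1$ and $n\ge1$. There is a task with $\mathrm{OPT}\le1$ and the following property. Suppose an outcome has all errors below $2+X$ and gives zero error to every client whose local model has zero error. Then it admits a proposal with $n$ wards ($q=0$) and at most five other members, of one of two forms:*

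*(a) wards have $p\ge1$, and each other member has either $q=y,\ p\ge r$ or $q=r,\ p\ge2r+y$;*

*(b) wards have $p\ge1+r$, and each other member has $q=r,\ p\ge1$.*

**Proof** Take five hubs $h_0,\dots,h_4$ with the successor relation $0\to1\to2\to3\to0$ and $4\to0$. For each pair of hubs, add a *link* client joined to both. If $l\to k$, the lengths are $r$ to $h_l$ and $y$ to $h_k$. For the other pairs, both lengths are $r$. Attach $n$ wards to each hub with length 0, and attach one further client $o$ to $h_4$ with length $r$. The contributors of a hub are its neighboring clients.

Add two models and two clients $c_0,c_1$, using unit edges.

- Model $g_0$ is joined to $h_0,h_2,c_0$. Its contributors are $c_0$ and the wards of $h_0,h_2$.
- Model $g_1$ is joined to $h_1,h_3,o,c_1$. Its contributors are $c_1$, $o$ and the wards of $h_1,h_3$.

To each link and each ward of $h_4$, attach a path $f-g_f-f'$ as in Lemma 3, but place the local model of $f'$ at distance 0 from $f'$. The models $g_0$, $g_1$ and $g_f$ show that $\mathrm{OPT}\le1$.

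In the given outcome no $g_f$ is used, because $f'$ has zero error. Local models are at distance at least 2 from all contributors of hubs, and at least 3 from $c_0$ and $c_1$. Two hubs are at distance $r+y$ if one succeeds the other, and $2r$ otherwise. At most one hub is used.

If no hub is used, propose $h_4$ with its contributors. Its wards are at distance at least $1+r$ from $g_0$ and $g_1$, and its other contributors are at distance at least 1. This is form (b).

Suppose $h_l$ is used, and let $l\to k$. Let $g\in\{g_0,g_1\}$ be the model adjacent to $h_k$. The other of these two models shares a contributor with $h_l$, so it is unused. The client in $\{c_0,c_1\}$ adjacent to $g$ is at distance at least $2+X$ from $h_l$ and from all local models. Hence $g$ is used, and the wards of $h_k$ have error 1.

Propose $h_k$ with its contributors. Links with $q=y$ are at distance at least $r$ from every used model. Links with $q=r$ are at distance at least $2r+y$ from $h_l$. For the link to the successor of $h_k$, this uses the fact that the successor is at distance $2r$ from $h_l$. These links are also at distance at least $1+r\ge2r+y$ from $g$ and from all local models. This is form (a). ∎

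### A.5 Proofs of Theorems 2 and 3: impossibility

For each behavior, we give parameters under which a proposal meets the blocking inequalities weakly at a factor α. These inequalities are then strict at every smaller factor.

The first row of each table uses no fairness assumption, so it rules out all factors below the threshold. For the remaining claim, suppose that $\alpha'$ is at or above the threshold and $\beta<2+x(\alpha')$, where $x$ is $x_W$ or $x_E$. By continuity, choose $\alpha>\alpha'$ with $\beta<2+x(\alpha)$. Use the construction with $X=x(\alpha)\le1$. Every β-fair outcome has errors below $2+X$, and we show that it is $\alpha'$-blocked.

Below, $\tau=\sqrt{1+w^2}-w$, and $P$ is the lower bound on the wards' errors supplied by the relevant lemma.

**Welfare altruism.** Use Lemma 3 with $n=2$ and $v=y$. The network consists of an edge between the far clients and a triangle on the near client and the two wards. As $P\ge r$ in each row below, it suffices that

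$$p_{\rm far}\ge\alpha r\quad\text{and}\quad wr+(1-w)P\ge\alpha y.$$

The same conditions with $w=0$ suffice for purely welfare altruism. With $t=1/(\alpha-2+2w)$, each row satisfies both with equality.

| Factor | $r$ | $y$ | $X$ | $P$ | Bound on $p_{\rm far}$ |
|---|---|---|---|---|---|
| $\alpha_W$ | $1/3$ | $\tau r$ | – | $r+2y$ | $2r+y$ |
| $\alpha$ | $1/\alpha$ | $tr$ | $2r+y$ | $r+2y$ | $1$ |
| $\alpha$ | $1/\alpha$ | $(1-w+w/\alpha)r$ | $r+2y$ | $1$ | $1$ |

The two values of $X$ are the two terms defining $x_W(\alpha)$. This completes Theorems 1 and 2.

**Equal altruism.** Take $v=0$, and let the network be a clique on the members of the proposal. As $n\to\infty$, the new average error in the clique tends to 0, while the old average is at least $P-o(1)$. So for large $n$ it suffices that every member $k$ other than a ward satisfies

$$w(p_k-\alpha q_k)+(1-w)P\ge0.\tag{13}$$

In the notation of A.3, each row below satisfies (13) with equality for the bounds of Lemma 3. The second row uses (9).

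| Factor | $r$ | $y$ | $X$ | $P$ | Bound on $p_{\rm far}$ |
|---|---|---|---|---|---|
| $\alpha_E$ | $1/3$ | $\tau r$ | – | $r+y$ | $2r+y$ |
| $\alpha$ | $D/(K_1+\Delta)$ | $r/D$ | $2r+y$ | $r+y$ | $1$ |
| $\alpha$ | $1/(w\alpha)$ | $(1-w+1/\alpha)r$ | $r+y$ | $1$ | $1$ |

The two values of $X$ are $K_1/(K_1+\Delta)$ and $x_0$.

Since $K_1-K_2=(2w-1)(2\alpha+1)$, the remaining value $X=K_2/(K_2+\Delta)$ is needed only when $w<1/2$. In that case use Lemma 4 with

$$r=\frac{X(\alpha+1)}{2\alpha},\qquad y=\frac{X(\alpha-1)}{2\alpha}.$$

Its zero-error hypothesis follows from stability under the empty network. By (9),

$$\alpha y-r=(\alpha-2)r-y=\frac{1-w}{w},$$

which gives (13) in form (a). In form (b), the inequalities $w<1/2$ and $r+y\le1$ give

$$w(1-\alpha r)+(1-w)(1+r)\ge w(2r+y-\alpha r)+1-w=0.$$

This completes the friendly case.

For purely equal altruism, use Lemma 3 with $r=y=1/3$, $v=0$ and the same clique. Every member's utility falls from at least $2(n-1)/(3(n+2))$ to at most $1/(n+2)$. The ratio is unbounded in $n$, so no α is achievable. ∎

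### A.6 Proof of Theorem 4

(a) Use the single sweep, which is 3-fair by Lemma 1. Suppose that $(S,h)$ α-blocks, and take $i\in S$ with $q_i=r$. By (3), the new error vector $e'$ satisfies $p\le e'+2r\mathbf 1_S$. It also satisfies $e'\ge r\mathbf 1_{\{i\}}$. For every $k\in S$, regularity gives

$$(\alpha-1)\,r\,u_k(\mathbf 1_{\{i\}})\le(\alpha-1)u_k(e')<u_k(p)-u_k(e')\le2r\,u_k(\mathbf 1_S).$$

Thus $r>0$, the coalition $S$ is admissible in Definition 4, and $\alpha-1<2\sigma(u)$.

(b) Let $S$ and $i$ attain $\sigma(u)$, and choose $L>\beta$ with $\alpha L<\sigma(u)$. Build a Euclidean task as follows.

- Place the clients of $S\setminus\{i\}$ at the origin, and place $i$ at distance $L$ from it.
- Place a model $h$ with contributor set $S$ at the origin.
- Displace the local model of each member of $S$ from that member by one unit in a new orthogonal direction.
- Place all other clients and their local models at one point, at distance more than $\beta+L+1$ from the origin.

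Local training shows that $\mathrm{OPT}\le1$. A β-fair outcome cannot use $h$, since $i$ would have error $L$. Its errors are therefore at least 1 on $S$, and fairness forces them to be 0 elsewhere. The proposal $(S,h)$ produces the vector $L\mathbf 1_{\{i\}}$. It α-blocks because $\alpha L\,u_k(\mathbf 1_{\{i\}})<u_k(\mathbf 1_S)$ for all $k\in S$. ∎

### A.7 Proof of Proposition 1

The single sweep is 3-fair and $(1+\sqrt2)$-stable for selfish clients, by A.2 with $w=1$. Its objective is at most $3\,\mathrm{OPT}\,\Phi(\mathbf 1_{[N]})$. Every outcome has objective at least $\mathrm{OPT}\,\Phi(\mathbf 1_{\{1\}})$, which gives the upper bound.

For the lower bound we may assume $N\ge2$. On the real line, place client 1 and all local models at 1. Place the other clients at 0, together with a model that needs all $N$ clients. That model has objective $\Phi(\mathbf 1_{\{1\}})$. In an α-stable outcome client 1 has zero error, so all other clients have error 1. By the triangle inequality, the objective is then at least $(\gamma-1)\Phi(\mathbf 1_{\{1\}})$. ∎
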